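\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\al}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MST}{\textsc{Max $r$-Sat AA}}
\newcommand{\MrLT}{\textsc{Max $r(n)$-Lin-2 AA}}
\newcommand{\MLT}{\textsc{Max Lin-2 AA}}

\begin{document}

\title{Note on a Random Assignment for Sparse\\ Max Lin-2 above Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Max Lin-2 above Average asks whether a system of $m$ linear equations in $n$ variables over $\mathbb{F}_2$, with positive integral weights, has an assignment under which the satisfied equations outweigh the falsified ones by at least $k$. Crowston, Gutin and Jones (Inform. Process. Lett. 110, 2010) showed that, for systems with distinct left-hand sides, the problem is fixed-parameter tractable in two cases: when each equation has $o(n)$ variables, and when the system has rank $n$ and each variable is in $o(m)$ equations.

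We derive both theorems from one expectation. The variables are set at random, from the most frequent to the least frequent, and each equation has a small chance of dictating the value of its last variable. A short induction shows that every equation then holds with probability noticeably above $1/2$. The elimination algorithms and sum-free sets of the earlier proofs are not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A problem whose instances $I$ come with an integer parameter $k$ is \emph{fixed-parameter tractable} if some algorithm solves it in time $f(k)|I|^{O(1)}$ for a computable function $f$. When the optimum is always large, a natural parameter is the amount by which it exceeds a guaranteed value. In a weighted system of linear equations over $\mathbb{F}_2$, a uniformly random assignment guarantees half of the total weight. Mahajan et al.\ \cite{MRS} asked about the complexity of Max Lin-2 parameterized above this value.

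Gutin et al.\ \cite{GKSY} settled three special cases. Crowston, Gutin and Jones \cite{CGJ} extended two of them and obtained Theorems \ref{thm:1} and \ref{thm:2} below. Both theorems concern systems with distinct left-hand sides. The first allows $o(n)$ of the $n$ variables in each equation. The second, for systems of rank $n$, allows each variable in $o(m)$ of the $m$ equations. The proofs in \cite{CGJ} use an algorithm that repeatedly marks an equation, eliminates a variable and merges the resulting equations. One shows that $k$ rounds give a {\sc yes}-instance, and then bounds, separately for each theorem, how fast the system can shrink.

Later proofs keep the elimination algorithm and choose the marked equations in advance, as a sum-free set of vectors. For systems of rank $n$, Crowston et al.\ \cite{CGJKR} obtained both theorems in this way with the help of entropy estimates. The simplest earlier treatment of short equations that we know is in \cite[Section 4]{CFGJRTY}. It also assumes rank $n$, and it finds a sum-free set by shortening a representation of the all-ones vector. By adding a search tree to the results of \cite{CGJKR}, that paper also proves that the unrestricted problem is fixed-parameter tractable. We do not reprove this more general result.

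In this note we prove both theorems of \cite{CGJ} without modifying the system, selecting a subsystem or using linear algebra. We define a random assignment that favours all the equations at once (Lemma \ref{lem:bias}) and apply linearity of expectation. Randomness appears only in the analysis; the decision algorithms are deterministic. Section \ref{sec:sat} recovers the application to Max $r$-Sat for constant $r$.

Several ingredients have precedents. Treating an equation when its last variable is reached comes from the greedy algorithm of H{\aa}stad and Venkatesh \cite{HV}, and least frequent variables already guide the elimination in \cite{CGJ}. For constraints of bounded arity with at most $\rho$ occurrences of each variable, H{\aa}stad \cite{H} obtained an advantage of order $1/\rho$ over the uniform assignment, with a constant depending on the arity. Our distribution is a variant of the Riesz products used to study Sidon sets \cite{Rudin}.

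\section{Max $r(n)$-Lin-2 above the Average}\label{sec:lin}

We use multiplicative notation. Put $x_i=(-1)^{z_i}$ and $x_\al=\prod_{i\in\al}x_i$, so that an equation $\sum_{i\in\al}z_i=b$ over $\mathbb{F}_2$ becomes $x_\al=(-1)^b$. We have $x_\emptyset=1$ and $x_\al x_\beta=x_{\al\Delta\beta}$, where $\Delta$ denotes symmetric difference.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Max $r(n)$-Lin-2 above the Average} ({\MrLT})

\smallskip
\emph{Instance:} An integer $k\ge 0$ and a system $S$ of equations $x_{\al_j}=s_j$, $j=1,\ldots,m$, with positive integral weights $w_j$. Here $s_j\in\{-1,1\}$, and $\al_j$ is a nonempty subset of $\{1,\ldots,n\}$ of size at most $r(n)$.

\smallskip
\emph{Parameter:} $k$.

\smallskip
\emph{Question:} Is the \emph{excess} $X=\sum_{j=1}^m w_js_jx_{\al_j}$ at least $k$ for some $x\in\{-1,1\}^n$?
\smallskip
\end{minipage}~}
\end{center}

If $W=\sum_j w_j$, the satisfied equations have total weight $(W+X)/2$, so this is the problem of \cite{CGJ}. Without the bound on $|\al_j|$ it is called {\MLT}. We call $S$ \emph{reduced} if the sets $\al_j$ are distinct; in the language of \cite{CGJ}, $S$ is irreducible by Rule 2.

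Let $\rho_i$ be the number of equations containing $x_i$. As in \cite{CGJ}, every variable is assumed to occur. Number the variables so that
\[
\rho_1\ge\rho_2\ge\cdots\ge\rho_n\ge 1 .
\]
Let $J_i=\{j:\max\al_j=i\}$ index the equations whose last variable is $x_i$. Then $|J_i|\le\rho_i$. Put $d_j=\min_{i\in\al_j}\rho_i$, so that $d_j=\rho_i$ for $j\in J_i$.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Random Assignment $\cal R$}

\smallskip
For $i=1,\ldots,n$, using fresh randomness each time:
\begin{enumerate}
\item Pick at most one index $j\in J_i$, each with probability $1/(3\rho_i)$.
\item If $j$ was picked, give $x_i$ the value that satisfies Equation $j$. If nothing was picked, set $x_i$ by a fair coin.
\end{enumerate}
\smallskip
\end{minipage}~}
\end{center}

\begin{lemma}\label{lem:bias}
If $S$ is reduced, then under $\cal R$ we have $\E[s_jx_{\al_j}]\ge 1/(6d_j)$ for every $j$.
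\end{lemma}
\begin{proof}
Let $\al$ be any nonempty subset of $\{1,\ldots,n\}$ and let $i=\max\al$. If nothing is picked in round $i$, then $x_\al$ has conditional mean $0$. If $j$ is picked, then $x_\al=s_jx_{\al\Delta\al_j}$. The right-hand side involves only $x_1,\ldots,x_{i-1}$, which are independent of the pick. Hence
\begin{equation}\label{eq:rec}
\E[x_\al]=\frac{1}{3\rho_i}\sum_{j\in J_i}s_j\,\E[x_{\al\Delta\al_j}].
\end{equation}

We show by induction on $i$ that $|\E[x_\al]|\le 1/(2\rho_i)$. In a term of (\ref{eq:rec}) with $\al_j\ne\al$, the set $\al\Delta\al_j$ has a largest element $h<i$, so the term has absolute value at most $1/(2\rho_h)\le 1/(2\rho_i)$. These terms therefore add up to a number in $[-\frac12,\frac12]$. (For $i=1$ there are none.) As $S$ is reduced, at most one term has $\al_j=\al$, and it equals $s_j$. Thus the sum in (\ref{eq:rec}) has absolute value at most $\frac32$, which completes the induction.

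For $\al=\al_j$ the same sum is within $\frac12$ of $s_j$, and so $\E[s_jx_{\al_j}]\ge 1/(6\rho_i)=1/(6d_j)$.
\end{proof}

\begin{lemma}\label{lem:excess}
Let $S$ be reduced, $r=\max_j|\al_j|$ and $\rho=\max_i\rho_i$. If $n\ge 6kr$ or $m\ge 6k\rho$, then $(S,k)$ is a {\sc yes}-instance.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:bias}, some assignment has excess at least $\E[X]\ge\frac16\sum_j 1/d_j$. The sum is at least $m/\rho$, since $d_j\le\rho$. It is also at least $n/r$, since
\begin{equation}\label{eq:count}
n=\sum_{j=1}^m\sum_{i\in\al_j}\frac1{\rho_i}\le r\sum_{j=1}^m\frac1{d_j}.
\end{equation}
Under either hypothesis, then, $\E[X]\ge k$.
\end{proof}

The two theorems of \cite{CGJ} follow. For a fixed function $q(t)=o(t)$, the inequality $t<6kq(t)$ implies $t\le g(k)$ for some function $g$. As is tacit in the proofs of \cite{CGJ}, we read $o(\cdot)$ effectively, so that $g$ is computable. Without this convention everything below holds except for the computability of $g$, which the algorithms never evaluate.

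\begin{theorem}\label{thm:1}
For every fixed function $r(n)=o(n)$, {\MrLT} is fixed-parameter tractable on reduced systems.
\end{theorem}
\begin{proof}
If $n\ge 6k\max_j|\al_j|$, answer {\sc yes} by Lemma \ref{lem:excess}. Otherwise $n<6kr(n)$, so $n\le g(k)$, and we try all of the at most $2^{g(k)}$ assignments.
\end{proof}

In the next theorem, the rank condition is irreducibility by Rule 1 of \cite{CGJ}. It is used only to ensure that $n\le m$.

\begin{theorem}\label{thm:2}
For every fixed function $q(m)=o(m)$, {\MLT} is fixed-parameter tractable on reduced systems of rank $n$ over $\mathbb{F}_2$ in which each variable occurs in at most $q(m)$ equations.
\end{theorem}
\begin{proof}
If $m\ge 6k\max_i\rho_i$, answer {\sc yes} by Lemma \ref{lem:excess}. Otherwise $m<6kq(m)$, so $n\le m\le g(k)$, and again we try all assignments.
\end{proof}

The proofs are now complete, and it remains to compare thresholds. Those obtained in \cite{CGJ} are $n\ge 2^kr$ and $m>2\rho(k-1)$. Lemma \ref{lem:excess} makes the first linear in $k$ and loses a constant factor in the second. The constant plays no role in the theorems, but tuning the probabilities in $\cal R$ removes the loss.

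\begin{proposition}\label{prop:sharp}
A reduced system has an assignment of excess at least $\sum_j w_j/(2d_j-1)$.
\end{proposition}
\begin{proof}
Put $c_i=1/(2\rho_i-1)$, so that $c_1\le\cdots\le c_n$. We define $x_1,\ldots,x_n$ in turn so that $|\E[x_\al]|\le c_i$ whenever $\max\al=i$, and $\E[s_jx_{\al_j}]=c_i$ for $j\in J_i$. Then $\E[X]$ equals the stated bound.

Given $x_1,\ldots,x_{i-1}$, let $G_{pj}=s_ps_j\E[x_{\al_p\Delta\al_j}]$ for $p,j\in J_i$. The matrix $G$ has unit diagonal, and the absolute values of the other entries in a row add up to at most $(\rho_i-1)c_i<1$. Hence $Ga=(c_i,\ldots,c_i)^T$ has a solution with
\[
\max_j|a_j|\le\frac{c_i}{1-(\rho_i-1)c_i}=\frac1{\rho_i}.
\]
Pick $j\in J_i$ with probability $|a_j|$ and set $x_i$ so that $s_jx_{\al_j}$ is the sign of $a_j$. If nothing is picked, use a fair coin. As in (\ref{eq:rec}), $\E[x_\al]=\sum_{j\in J_i}a_js_j\E[x_{\al\Delta\al_j}]$ whenever $\max\al=i$. For $\al=\al_p$ with $p\in J_i$, this is $s_p(Ga)_p=s_pc_i$. For any other such $\al$, all the sets $\al\Delta\al_j$ are nonempty, so $|\E[x_\al]|\le c_i\sum_j|a_j|\le c_i$.
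\end{proof}

By (\ref{eq:count}), this bound exceeds $n/(2r)$, and it is at least $W/(2\rho-1)$. As the excess is an integer, a reduced system gives a {\sc yes}-instance if $n\ge 2(k-1)r$ or $W>(2\rho-1)(k-1)$. These conditions cover both thresholds of \cite{CGJ}. For reduced systems of rank $n$, the better threshold $n>(k-1)r$ is proved in \cite{CFGJRTY}.

Proposition \ref{prop:sharp} is tight for an example from \cite{CGJKR}: the unit-weight equations $x_\al=-1$ for all nonempty $\al$. There $m=2d_j-1=2^n-1$, and $X=1-\prod_i(1+x_i)\le 1$.

\section{Max $r$-Sat above the Average}\label{sec:sat}

Following \cite{CGJ}, we finish by deducing the fixed-parameter tractability of the next problem. Both the result and the reduction are due to Alon et al.\ \cite{AGKSY}. Fix $r\ge 2$.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Max $r$-Sat above the Average} ({\MST})

\smallskip
\emph{Instance:} An integer $k\ge 0$ and clauses $C_1,\ldots,C_m$, possibly repeated, each on $r$ distinct variables.

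\smallskip
\emph{Parameter:} $k$.

\smallskip
\emph{Question:} Can at least $m(1-2^{-r})+k2^{-r}$ of the clauses be satisfied simultaneously?
\smallskip
\end{minipage}~}
\end{center}

\begin{theorem}\label{thm:sat}
For each constant $r\ge 2$, {\MST} can be solved in time $2^{O(k)}m^{O(1)}$.
\end{theorem}
\begin{proof}
Represent {\sc true} by $-1$ and {\sc false} by $1$. Let $V_j$ index the variables of $C_j$. For $i\in V_j$, let $\epsilon_{ij}=-1$ if $x_i$ is negated in $C_j$, and $\epsilon_{ij}=1$ otherwise. Put
\[
X=\sum_{j=1}^m\Bigl(1-\prod_{i\in V_j}(1+\epsilon_{ij}x_i)\Bigr).
\]
The product is $2^r$ if $C_j$ is falsified and $0$ otherwise, so the question is whether $\max X\ge k$.

Expanding and collecting terms takes polynomial time and gives a multilinear polynomial of degree at most $r$, with integer coefficients and no constant term. If it is zero, the answer is {\sc yes} exactly when $k=0$. Otherwise it is the excess of a reduced system in the $n'$ variables that remain in it. If $n'\ge 6kr$, the answer is {\sc yes} by Lemma \ref{lem:excess}. If not, there are fewer than $2^{6kr}$ assignments to try.
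\end{proof}

This running time is also known; see \cite{KW,CFGJRTY}.

\begin{thebibliography}{99}

\bibitem{AGKSY} N. Alon, G. Gutin, E.J. Kim, S. Szeider and A. Yeo, Solving MAX-$r$-SAT above a tight lower bound. \emph{Proc. SODA 2010}, 511--517.

\bibitem{CFGJRTY} R. Crowston, M. Fellows, G. Gutin, M. Jones, F. Rosamond, S. Thomass\'e and A. Yeo, Simultaneously satisfying linear equations over $\mathbb{F}_2$: MaxLin2 and Max-$r$-Lin2 parameterized above average. arXiv:1104.1135, 2011.

\bibitem{CGJ} R. Crowston, G. Gutin and M. Jones, Note on Max Lin-2 above average. \emph{Inform. Process. Lett.} 110 (2010), 451--454; arXiv:0911.5384.

\bibitem{CGJKR} R. Crowston, G. Gutin, M. Jones, E.J. Kim and I.Z. Ruzsa, Systems of linear equations over $\mathbb{F}_2$ and problems parameterized above average. \emph{Proc. SWAT 2010}, Lect. Notes Comput. Sci. 6139, 164--175.

\bibitem{GKSY} G. Gutin, E.J. Kim, S. Szeider and A. Yeo, A probabilistic approach to problems parameterized above or below tight bounds. \emph{J. Comput. Syst. Sci.} 77 (2011), 422--429.

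\bibitem{H} J. H{\aa}stad, On bounded occurrence constraint satisfaction. \emph{Inform. Process. Lett.} 74 (2000), 1--6.

\bibitem{HV} J. H{\aa}stad and S. Venkatesh, On the advantage over a random assignment. \emph{Random Structures Algorithms} 25 (2004), 117--149.

\bibitem{KW} E.J. Kim and R. Williams, Improved parameterized algorithms for constraint satisfaction. arXiv:1008.0213, 2010.

\bibitem{MRS} M. Mahajan, V. Raman and S. Sikdar, Parameterizing above or below guaranteed values. \emph{J. Comput. Syst. Sci.} 75 (2009), 137--153.

\bibitem{Rudin} W. Rudin, \emph{Fourier Analysis on Groups}. Interscience, 1962.

\end{thebibliography}

\end{document}
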